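\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\avoid}{\mathrm{avoid}}
\newcommand{\follow}{\mathrm{follow}}
\begin{document}

\title{A Polynomial-Time Approximation Scheme for Correlation Clustering in
Minor-Free Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Correlation Clustering in Minor-Free Graphs}
\institute{}
\maketitle

\begin{abstract}
We give a randomized polynomial-time approximation scheme for
minimum-disagreement correlation clustering with arbitrary weights in every
class of graphs that excludes a fixed minor. Such a scheme was known for planar
graphs, while the best ratio for minor-free graphs was a constant depending on
the minor. Our algorithm cuts the graph along interfaces described by
$O(\log n/\varepsilon)$ bits, in a way that respects every repulsive edge. It
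extends to joint segmentation and labeling with arbitrary nonnegative unary
costs for a fixed number of object classes.
\end{abstract}

\section{Introduction}

Correlation clustering~\cite{BBC} partitions a graph using attractive and
repulsive edges, with no prescribed number of parts. Yarkony, Ihler and
Fowlkes~\cite{YIF} showed that planarity makes it an effective model for image
segmentation. Their algorithm, built on perfect matching, nearly always reaches
a certified optimum on superpixel graphs, although the planar problem is
NP-hard~\cite{BKKZ}. Planarity is fragile, however. It is lost on a mesh with a
handle, or when a single vertex representing an object class is joined to the
superpixels. We ask how much of it is needed to find near-optimal clusterings.

In general graphs, minimizing the weight of disagreements is APX-hard and can be
approximated within $O(\log n)$~\cite{CGW,DEFI}. Demaine et al.~\cite{DEFI} gave
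a constant factor for graphs excluding a fixed minor. Klein, Mathieu and
Zhou~\cite{KMZ} obtained a polynomial-time approximation scheme (PTAS) for
planar graphs by solving a connectivity problem in the planar dual. We know of
no earlier scheme for minor-free graphs, even in quasi-polynomial time. Layering
gives schemes for \emph{maximizing agreements}~\cite{FLM}, but their error is a
fraction of the total weight, which can far exceed the optimal disagreement.

Another route to approximation schemes is to pass all interaction across a
separator through a few portals~\cite{Arora}. Minor-free metrics embed with
expected distortion $1+\varepsilon$ into polylogarithmic treewidth~\cite{CLPP},
and Le~\cite{Le} recently reached $O(\log n/\varepsilon)$ for planar metrics.
R\"acke~\cite{Racke} showed how to turn guarantees for distances into guarantees
for cuts. These tools suit attractive edges, because equality is transitive.
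They do not handle repulsive edges: that $u$ and $v$ both differ from a portal
does not tell us that they differ from each other.

In this paper we give a PTAS for every proper minor-closed class. We follow the
portal strategy and use R\"acke's conversion, with two further ingredients.
First, any vertex may fall back to its cluster in a fixed constant-factor
solution. A repulsive edge can then be enforced through a portal near either
endpoint. (A label that is always feasible plays a related role in~\cite{MWZ}.)
Second, we build separators that use $O(m)$ portals and lose an $O(1/m)$
fraction of the cost, \emph{including} the damage on the far side of repulsive
edges. This linear tradeoff is what makes the running time polynomial.

\section{Correlation Clustering}

Let $G=(V,E)$ have $n$ vertices and rational weights $\theta_e$. For a partition
of $V$, let $X_e=1$ if $e$ joins different clusters and $X_e=0$ otherwise. The
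\emph{disagreement} of the partition is
\[
 D(X)=\sum_{\theta_e>0}\theta_eX_e+\sum_{\theta_e<0}|\theta_e|(1-X_e).
\]
This is the energy $\sum_e\theta_eX_e$ of~\cite{YIF}, measured from its trivial
lower bound $\sum_e\min(\theta_e,0)$.

\begin{theorem}\label{main}
Fix $r$. Given $\varepsilon\in(0,1)$ and a $K_r$-minor-free graph with arbitrary
weights, a randomized algorithm finds, with probability at least $1/2$, a
partition whose disagreement is at most $1+\varepsilon$ times the minimum. Its
expected running time is $n^{O(1/\varepsilon)}$ times a polynomial in the input
size.
\end{theorem}

Appendix~B adds unary costs. Throughout, $r\ge4$ and all constants depend only
on $r$. We use the following known facts.

\begin{enumerate}
\item[(F1)] There is $k$ such that every simple $K_r$-minor-free graph is
$k$-degenerate~\cite{Mader}. It is therefore $(k+1)$-colorable and has an
orientation with out-degrees at most $k$.
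\item[(F2)] Minimum disagreement has a polynomial-time constant-factor
approximation in $K_r$-minor-free graphs~\cite{DEFI}.
\item[(F3)] Given a $K_r$-minor-free graph with edge lengths and $\Delta>0$, we
can efficiently sample a partition in which any two vertices of a part are at
distance at most $\Delta$ in the graph, and an edge of length $a$ is cut with
probability $O(a/\Delta)$~\cite{KPR,FT}.
\item[(F4)] Suppose that for each positive probability vector $y\in\mathbb R^p$
an oracle returns $a\in[0,L]^p$ with $\langle y,a\rangle\le\delta$. The
multiplicative weights method makes $\mathrm{poly}(p,L,1/\delta)$ calls whose
answers average at most $2\delta$ in every coordinate~\cite{AHK}.
\end{enumerate}

We also need separators made of paths. In a rooted forest, a \emph{root path}
runs from a vertex to the root of its tree. Appendix~A derives the next lemma
from the graph minor structure theorem.

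\begin{lemma}\label{paths}
Let $H$ be $K_r$-minor-free with nonnegative vertex weights of total $1$. We can
efficiently find a set $A$ of $O(1)$ vertices with the following property. If
$H-A$ has a component of weight above $1/2$, then in any spanning forest of that
component with at most $N$ roots we can efficiently find $O(\sqrt N)$ root paths
whose removal leaves only components of weight at most $1/2$.
\end{lemma}

\section{Clusterings and Partial Colorings}\label{colorings}

\subsection{A Constant Number of Labels}

Delete edges of weight zero. Subdivide each edge $uv$ with $\theta_{uv}<0$ into
an attractive edge $uz$ of weight $|\theta_{uv}|$ and a \emph{repulsive} edge
$zv$, whose ends must lie in different clusters. The optimum is unchanged, since
$uz$ has to be cut exactly when $u$ and $v$ are together. The graph, still
called $G$, remains $K_r$-minor-free. We write $w_e$ for the attractive weights.

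By (F2), fix a feasible \emph{reference clustering} of cost $B=O(\OPT)$. We may
assume $B>0$. Cap the weights at $3B$ and round them up to multiples of a unit
$\Theta(\varepsilon B/|E|)$. This raises the optimum by $O(\varepsilon)\OPT$,
and no near-optimal solution cuts a capped edge. So we may assume that the
weights are positive integers bounded by $\mathrm{poly}(n/\varepsilon)$.

Call an attractive edge \emph{inner} if it lies within a reference cluster and
\emph{outer} otherwise. From now on $B=O(\OPT)$ is the total weight of the outer
edges. A \emph{labeling} is a map $x:V\to\{0,1,\dots,k+1\}$, with these costs.
\begin{itemize}
\item An inner edge $uv$ costs $w_{uv}$ if $x_u\ne x_v$.
\item An outer edge $uv$ costs $w_{uv}$ unless $x_u=x_v\ne0$.
\item A repulsive edge $uv$ costs $\infty$ if $x_u=x_v\neq0$.
\end{itemize}
Changing a label to $0$ never destroys feasibility.

\begin{proposition}
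Every labeling gives a clustering of the same cost, and some labeling has cost
$\OPT$.
\end{proposition}
\begin{proof}
Group the vertices by label and split the group labeled $0$ along the reference
clusters. Conversely, take an optimal clustering whose clusters are connected by
attractive edges. Contracting them gives a minor of $G$, which we color properly
with $1,\dots,k+1$. \qed
\end{proof}

\subsection{Regions and Splits}

Our subproblems communicate through \emph{variables}, whose values are labels.
For a variable $z$ we use two constraints on a label $a$:
\[
 \follow(z):\ a\in\{0,z\},\qquad\qquad \avoid(z):\ a=0\ \text{or}\ a\ne z .
\]
If one end of a repulsive edge follows $z$ and the other avoids $z$, then the
edge is satisfied whatever the value of $z$.

A \emph{region} is a set $U\subseteq V$ with the following data.
\begin{enumerate}
\item[(R1)] There are disjoint connected subsets of $V\setminus U$, called
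\emph{bundles}, such that every edge leaving $U$ ends in a bundle. Each bundle
has a list of at most $6C+1$ variables, where $C=40k$. Lists may overlap.
\item[(R2)] Each edge leaving $U$ at a vertex $v$ carries at most one
\emph{term}, in $x_v$ and a variable $z$ from the list of its bundle. An inner
edge always carries a term. For an inner or outer edge, the term is the cost of
the edge with $z$ in place of the label of the other end. For a repulsive edge,
it is a constraint $\follow(z)$ or $\avoid(z)$ on $x_v$.
\item[(R3)] Each variable $z$ occurring in an inner term has a connected set
$M_z\subseteq V\setminus U$ that contains the outside ends of all edges with an
inner term in $z$. The sets $M_z$ are pairwise disjoint, but may meet the
bundles arbitrarily.
\end{enumerate}
For a labeling $x$ of $U$ and values $\sigma$ of the variables, let
$\cost_U(x,\sigma)$ be the cost of the edges inside $U$ and of the terms. A
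violated constraint costs $\infty$. Let $E_U$ be the set of attractive edges
that lie inside $U$ or carry a term.

A \emph{split} removes vertices from $U$ and introduces new variables and
bundles. It produces a region $U'$ and an efficiently computable function
$g\ge0$ of the old and new variables. It must be \emph{sound}: given values
$\sigma'$ extending $\sigma$ and a labeling $x'$ of $U'$, we can efficiently
extend $x'$ to a labeling $x$ of $U$ with
$\cost_U(x,\sigma)\le g(\sigma')+\cost_{U'}(x',\sigma')$. The split has
\emph{load} $\ell\in\mathbb R_{\ge0}^{E_U}$ if for all $x,\sigma$ there are $x'$
and an extension $\sigma'$ of $\sigma$ with
\begin{equation}\label{load}
 g(\sigma')+\cost_{U'}(x',\sigma')\le\cost_U(x,\sigma)
 +\sum_{\substack{e\text{ inner}\\ \text{cut by }(x,\sigma)}}\ell_e
 +\sum_{e\text{ outer}}\ell_e .
\end{equation}

The simplest split \emph{promotes} a vertex $v$. Its label becomes a variable
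$z$, the set $\{v\}$ becomes a bundle and serves as $M_z$, its edges into $U$
become terms, and its old terms move into $g$. Promotion has load zero. The next
two sections prove the following.

\begin{proposition}\label{split}
There is a constant $c$ with this property. Let $m\ge c$, and let $U$ be a
region with at most $m^2/2$ bundles and at most $m^2/2$ variables. Put
nonnegative weights of total $1$ on its vertices and bundles. In expected
polynomial time we can sample a split such that
\begin{enumerate}
\item[(i)] it creates at most $cm$ bundles and at most $cm$ variables;
\item[(ii)] after excluding some $cm$ or fewer old bundles, each component of
$G[U']$, together with the old bundles it touches, has weight at most $1/2$;
\item[(iii)] its load satisfies $\mathbb E\,\ell_e\le(c/m)w_e$ for all
$e\in E_U$.
\end{enumerate}
\end{proposition}

\section{Choosing a Separator}\label{choose}

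Let $H$ be the minor of $G$ formed by $U$ and the contracted bundles. Take $A$
from Lemma~\ref{paths} and promote the vertices of $A\cap U$. We keep the name
$U$ for the result. It has at most $N=m^2$ bundles and at most $N$ variables. If
$H-A$ has no component of weight above $1/2$, we are done. If $E_U$ is empty, we
remove all of $U$ and label it $0$.

Otherwise, fix polynomially bounded positive integer \emph{lengths} $\lambda_e$
on $E_U$. We will construct a split satisfying (i), (ii) and
\begin{equation}\label{goal}
 \sum_e\ell_e\lambda_e=O(1/m)\sum_ew_e\lambda_e .
\end{equation}
Section~\ref{convert} then removes the dependence on $\lambda$.

\subsection{Mass and Scale}

A \emph{sheet} is a component of $U$ under inner edges. The ends of a repulsive
edge lie in different sheets. Let $d$ be the $\lambda$-distance along inner
edges inside $U$. The ball $B(v,t)$ is the set of vertices in the sheet of $v$
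within distance $t$, so $B(v,\infty)$ is the whole sheet. Let $T(v)$ be the
length of a shortest inner path from $v$ to a variable, the last step being an
inner term.

The \emph{mass} of a vertex is the sum of $w_e\lambda_e$ over its edges in
$E_U$. Let $\mu$ be the total mass divided by $N$. Let $\rho(v)$ be the least
integer $t$ for which $B(v,t)$ has mass above $\mu$. Minima over empty sets are
$\infty$. Both $T$ and $\rho$ are \emph{Lipschitz}, meaning
$f(u)\le f(v)+d(u,v)$.

\begin{lemma}\label{pieces}
There is a constant $\beta\ge1$ such that for every Lipschitz
$f:U\to[0,\infty]$ and $\alpha\in(0,1]$ we can sample a partition of $\{f>0\}$
into \emph{pieces}, connected by inner edges, with these properties. A sheet on
which $f=\infty$ is one piece. The piece of $u$ lies in $B(u,\alpha f(u))$. An
inner edge $uv$ within $\{f>0\}$ is cut with probability at most
$\beta\lambda_{uv}/(\alpha\min(f(u),f(v)))$.
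\end{lemma}
\begin{proof}
On $\{0<f<\infty\}$ give each inner edge the length
$\lambda_{uv}/\min(f(u),f(v))$. Apply (F3) with $\Delta=\alpha/2$ and split the
parts into components. Along a path from $u$ of new length at most $\alpha/2$,
we have $f\le e^{\alpha/2}f(u)\le2f(u)$. Its $\lambda$-length is therefore at
most $\alpha f(u)$. \qed
\end{proof}

Put $\eta=1/(24\beta)$. A \emph{contact} of a set $S\subseteq U$ is a vertex of
$U$ joined to $S$ by a repulsive edge. The \emph{halo} of $S$ is the union of
the balls $B(v,3\eta\rho(v))$ over its contacts $v$ with $\rho(v)>0$.

We will select disjoint balls $B(a,t_a)$ and call their vertices $a$
\emph{centers}. The centers selected so far define the Lipschitz functions
\[
 R(v)=\min_a\,\bigl(d(v,a)+t_a\bigr),\qquad s(v)=\min\bigl(R(v),T(v)\bigr).
\]
We call $s(v)$ the \emph{scale} of $v$. If it is finite, the \emph{hub} $h(v)$
is the variable or center attaining it. Ties are broken in a fixed order,
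variables first and then centers in order of selection. Thus all vertices on a
shortest path from $v$ to $h(v)$ have the same hub.

The \emph{degree} of a ball $S$ of radius $t$ is the sum of
\begin{enumerate}
\item[(D1)] the number of bundles adjacent to $S$,
\item[(D2)] the number of variables with an inner term at $S$,
\item[(D3)] the number of distinct hubs of contacts $v$ of $S$ with $s(v)\le t$,
\item[(D4)] the mass of the halo of $S$, divided by $\mu$.
\end{enumerate}
The ball is \emph{heavy} if its mass exceeds $\mu$ or its degree exceeds $C$,
and \emph{light} otherwise.

\subsection{Selecting Heavy Balls}

For $t=0,1,2,\dots$, as long as some heavy ball of radius $t$ is disjoint from
the selected balls, select it. Nothing further changes once
$1+\sum_e\lambda_e$ consecutive radii pass without a selection, so this takes
polynomial time. A center of radius at least $t$ cannot take over a vertex of
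scale at most $t$. Hence selected balls stay heavy. Centers of radius above $t$
create no vertex of scale at most $t$, so at the end
\begin{equation}\label{light}
 \text{$B(v,t)$ is light whenever it meets no selected ball of radius $\le t$.}
\end{equation}
Distances are integers, so this holds for real $t$ too. From now on $R$, $s$ and
$h$ are fixed. By \eqref{light}, $R(v)\le3\rho(v)$, and every sheet without a
center is light.

Call two sheets adjacent if an edge joins them. A \emph{wide ball} of depth $j$
is the union of the sheets within $j$ steps of a given sheet. Its degree is
defined as above with $t=\infty$. For $j=1,2,\dots$, as long as some heavy wide
ball of depth $j$ is disjoint from everything selected, select it. Selected wide
balls consist of sheets without centers, and they create no centers.

\begin{lemma}\label{count}
The number $J$ of selected balls of both kinds is at most $3N$.
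\end{lemma}
\begin{proof}
We use the following bound. Take some selected balls, and connected
\emph{targets} in $G$ that are disjoint from them and from each other. Give the
targets weights in $[0,1]$ with total $Q$. Then the weight of the target, summed
over adjacent ball--target pairs, is at most $k(J+Q)$. To see this, contract the
sets and orient the resulting minor by (F1). Edges directed out of balls
contribute at most $kJ$, and edges directed out of targets at most $kQ$.

With the bundles as targets, (D1) sums to at most $k(J+N)$ over the selected
balls. With the sets $M_z$, so does (D2).

Call each selected wide ball a \emph{block}, and let every remaining sheet be a
block too. A contact of a selected ball $S$ lies in the block of $S$ only if $S$
is wide. Its hub, if any, is then counted in (D2), and its part of the halo lies
in $S$. In total such contacts add at most $k(J+N)$ to (D3) and $N$ to (D4).

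For the other contacts, color the blocks red or blue independently and
uniformly, and keep only the red balls. For each hub, form a target from the
blue vertices having that hub, together with $M_z$ if the hub is a variable $z$.
These targets are connected, and there are at most $J+N$. Each pair counted in
(D3) survives with probability at least $1/4$. So these contacts contribute at
most $4k(2J+N)$ to (D3).

For (D4), also apply Lemma~\ref{pieces} with $f=\rho$ and $\alpha=1/2$. Every
piece has mass at most $\mu$. Take the blue pieces as targets, weighted by mass
divided by $\mu$. A vertex of $B(v,3\eta\rho(v))$ is separated from $v$ with
probability at most $12\beta\eta=1/2$, by a union bound along a shortest path.
So for each ball and each halo vertex in question, with probability at least
$1/8$ the ball is red and the vertex lies in an adjacent target. These contacts
contribute at most $8k(J+N)$ to (D4).

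The degrees thus sum to at most $19kJ+16kN$. At most $N$ selected balls have
mass above $\mu$, and the rest have degree above $40k$. Hence
$40(J-N)\le19J+16N$. \qed
\end{proof}

\subsection{A Forest with Light Root Paths}

We now build a spanning forest of $H-A$. Every bundle outside $A$ is a root.

In a sheet with centers, the centers are roots. A vertex in a selected ball
points along a shortest path to the center of that ball. Any other vertex points
along a shortest path to the union of the selected balls.

For sheets without centers, we do the same in the graph of sheets. A sheet in a
selected wide ball points along a shortest path to the central sheet, which
receives an arbitrary root. Any other sheet points along a shortest path to the
union of the sheets with centers and the selected wide balls. We realize each
pointer by one connecting edge and a spanning tree of the sheet.

A component of $G[U]$ in which nothing was selected is itself a light wide ball.
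We give it a spanning tree, attached to an adjacent bundle outside $A$ if there
is one and rooted arbitrarily otherwise. Each component of $H-A$ now has at most
$4N$ roots.

\begin{lemma}\label{cover}
For each root path there are at most six light balls, ordinary or wide, with the
following property. For every $u\in U$ on the path with $R(u)>0$, one of them
contains $B(u,\eta R(u))$ and is wide or has radius at least
$\lfloor\eta R(u)\rfloor$.

Moreover, suppose the path ends at a center, and let $y$ be its first vertex in
the selected ball of that center. Then $d(u,y)\le R(u)$ for all $u$ on the path
in that sheet.
\end{lemma}
\begin{proof}
First consider the sheets without centers. A component in which nothing was
selected is covered by one light ball. Otherwise, suppose the path starts $j$
steps from the nearest sheet with a center or selected wide ball. Until it
arrives, it stays in the wide ball of depth $j-1$ around its start. That ball
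meets nothing selected, so it is light. If the path then enters a selected wide
ball of depth $i$, its first sheet there is light. Its later sheets lie in the
concentric wide ball of depth $i-1$, which is light because it was not selected
earlier.

Now let the path enter a sheet with centers at $v$ and end at the center $a$.
For $u$ before $y$, put $t(u)=d(u,y)$, its distance to the selected balls. For
$u$ from $y$ onward, put $t(u)=t_a-d(u,a)$. In both cases
\[
 d(u,y)\le t(u)\le R(u).
\]
In the second case the last inequality holds because $t(u)\le t_a$ and all other
centers lie outside $B(a,t_a)$.

If $t(u)>\eta R(u)$, then $B(u,\eta R(u))$ lies in $B(v,d(v,y)-1)$ or in
$B(a,t_a-1)$, according to the case. Both are light by \eqref{light}. Otherwise
$d(u,y)\le\eta R(u)$. Then $R(y)\ge(1-\eta)R(u)>0$, and $B(u,\eta R(u))$ lies in
$B(y,R(y)/4)$. This ball is light, since meeting a selected ball of radius at
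most $R(y)/4$ would give $R(y)\le3R(y)/4$. In each case the radius is at least
$\lfloor\eta R(u)\rfloor$. \qed
\end{proof}

Lemma~\ref{paths} gives $O(m)$ root paths. We will remove all their vertices in
$U$, which ensures (ii) once we exclude the bundles in $A$ or on these paths.

\section{Removing the Separator}

\subsection{Portals and Bundles}

The vertices of scale $0$ are the centers of radius $0$, and they are roots.
Promote those on the chosen paths. We continue to use $d$, $R$, $T$, $s$ and $h$
as defined before this promotion.

Two root paths that meet coincide from then on. So we can make the chosen paths
disjoint by keeping an initial segment of each. Cut what remains of each segment
in $U$ into at most three \emph{legs}: the part in sheets without centers, the
part in the final sheet before the selected ball, and the part inside that ball.
For a leg of the last two kinds, call its end nearest to $y$ its \emph{head}. By
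Lemma~\ref{cover}, every $u$ on the leg is within distance $R(u)$ of the head,
measured along the leg.

Call $u$ \emph{near} if $T(u)$ is finite and $T(u)\le\eta R(u)$. Fix a
shortest-path forest toward the variables. The \emph{tail} of a near vertex is
its path in this forest. All vertices of a tail are near, because $R$ is
Lipschitz. Let $Z$ consist of the legs and the tails of their near vertices.
Each $u\in Z$ of finite scale receives a variable $p(u)$, its \emph{portal}.
\begin{itemize}
\item If $u$ is near, $p(u)$ is the variable at the end of its tail.
\item Otherwise, walk from $u$ to the head of its leg. If the walk meets a near
vertex, take the portal of the first one. If not, take a new variable that
\emph{represents} the head, shared by all such $u$ on this leg.
\end{itemize}
In the first case the path to the portal has length $s(u)$. In the second it has
length at most $(1+2\eta)R(u)\le2s(u)/\eta$. Here a path to a new variable means
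a path to the vertex it represents.

Each leg owns its own vertices. We process the tails in turn, and give each to
the leg where it starts, up to the first later vertex that is already owned.
Every leg then owns a connected part of $Z$.

Apply Lemma~\ref{pieces} with $f=s$ and $\alpha=\eta$, and write $K_u$ for the
piece of $u$. The split removes the union $W$ of the pieces that meet $Z$. In
each such piece $K$, take a spanning forest rooted at $K\cap Z$. Every vertex
inherits the owner of its root, and also the portal if there is one. Since $s$
varies by a constant factor on a piece, each $u\in W$ of finite scale has a path
of length $O(s(u))$ to $p(u)$.

The set owned by each leg becomes a new bundle. For each portal $z$, add
$p^{-1}(z)$ to $M_z$. These sets remain disjoint and connected, because tails
end next to the old set $M_z$ and each walk toward a head keeps its portal. So
(R3) is preserved.

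\subsection{Conditions and Terms}

We impose \emph{conditions} on pieces. Each is a constraint on every label in
the piece.
\begin{enumerate}
\item[(a)] For $u\in Z$ of finite scale, impose $\follow(p(u))$ on $K_u$.
\item[(b)] For each constraint term at a vertex $u\in W$ of finite scale, impose
that constraint on $K_u$.
\item[(c)] For each repulsive edge $uv$ inside the region that meets $W$, choose
an end $u\in W$. If $s(u)=\infty$, do nothing. Otherwise there are two cases.
 \begin{enumerate}
 \item[(c1)] If $s(v)>\eta s(u)/2$, impose $\avoid(p(u))$ on $K_v$.
 \item[(c2)] If $s(v)\le\eta s(u)/2$, impose $\avoid(h(v))$ on $K_u$ and
 $\follow(h(v))$ on $K_v$. If $h(v)$ is a center, we use a new variable that
 represents it. If $s(v)=0$, the second constraint concerns only the vertex
 $v=h(v)$.
 \end{enumerate}
\end{enumerate}

Given the variables, each removed piece receives a single label. A piece of
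infinite scale receives $0$. Any other receives the nonzero label satisfying all
its conditions if there is one, and $0$ otherwise. By (a) there is at most one
such label.

An edge from $u\in W$ to a remaining vertex $v$ is treated as follows. An inner
edge gets an inner term in $p(u)$, and $g$ is charged $w_{uv}$ if the label of
$u$ differs from $p(u)$. An outer edge gets no term, and $g$ is charged
$w_{uv}$. A repulsive edge gets the constraint that (c) places on $v$, if any.
Finally, $g$ includes the edges inside $W$ and the old terms at $W$.

This split is sound. For inner edges this is the triangle inequality. Old
constraints hold by (b). Every repulsive edge meeting $W$ has an end labeled
$0$, or has one end following and the other avoiding the same variable.

Attribute each condition to the owner of the vertex $u$ in (a)--(c).

\begin{lemma}\label{leg}
Each new bundle needs at most $6C+1$ variables. The conditions attributed to a
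leg use $O(1)$ distinct constraints. The pieces that carry them, and the pieces
meeting the set it owns, all lie in a set of mass $O(\mu)$ that does not depend
on the random partition.
\end{lemma}
\begin{proof}
Let the leg own $u$. We claim that $K_u\subseteq B(u_0,\eta R(u_0))$ for some
$u_0$ on the leg. This is immediate if the root of $u$ within its piece is on
the leg. If that root $u_1$ is on the tail of $u_0$, then
$K_u\subseteq B(u_1,\eta T(u_1))\subseteq B(u_0,T(u_0))$, and $u_0$ is near.

So $K_u$ lies in one of the six light balls of Lemma~\ref{cover}. The portal
$p(u)$ represents the head or is counted by (D2) for one of these balls. In case
(c2), $s(v)\le\eta R(u)/2\le\eta R(u_0)$, so $h(v)$ is counted by (D3). This
bounds the list. A constraint in (b) comes from a bundle counted by (D1), or
from a promoted center, which is a hub of scale $0$ counted by (D3).

Finally, a piece $K_v$ in (c) lies in
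$B(v,\eta s(v))\subseteq B(v,3\eta\rho(v))$. So the six balls and their halos
contain all the pieces, and have mass at most $6(C+1)\mu$. \qed
\end{proof}

Thus (R1), (R2) and (i) hold.

\subsection{Bounding the Load}\label{convert}

Take $x,\sigma$ of finite cost. Give each new variable the label under $x$ of
the vertex it represents. For a remaining vertex $v$, put $x'_v=0$ if $x_v$
violates a condition of $K_v$, and $x'_v=x_v$ otherwise. Vertices of scale $0$
keep their labels. All constraints of the new region are then satisfied.

For each condition on a piece $K$ of finite scale and each $u'\in K$, we choose
a \emph{witness}, independently of $x$. It is a set of inner edges of total
length $O(s(u'))$ such that $x_{u'}$ satisfies the condition if none of them is
cut. In the notation of (a)--(c), the witness consists of these paths.
\begin{center}
\begin{tabular}{l@{\qquad}l}
(a) & from $u'$ to $u$ to $p(u)$\\
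(b) & from $u'$ to $u$\\
(c1) & from $u'$ to $v$, and from $u$ to $p(u)$\\
(c2), on $K_u$ & from $u'$ to $u$, and from $v$ to $h(v)$\\
(c2), on $K_v$ & from $u'$ to $v$ to $h(v)$
\end{tabular}
\end{center}
The two avoid conditions in (c) hold because $x$ satisfies the repulsive edge
$uv$. The length bounds hold because $s(u)=O(s(v))$ in (c1) and $s(v)\le s(u)$
in (c2). This is the reason for having two cases.

Call $u'$ \emph{disturbed} if one of its witnesses is cut. An undisturbed vertex
of finite scale keeps its label. This is also true of a removed vertex, since
its label under $x$ equals every portal of its piece and satisfies every
condition.

An inner edge within a piece does not become more expensive, because equal
labels in a piece remain equal. Any other inner edge or term keeps its cost
unless an end is disturbed, and then costs at most $2w_e$. No such edge touches
a piece of infinite scale. An outer edge or term costs at most $w_e$.

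So \eqref{load} holds for the following load. For each inner edge or term $e$
leaving a piece at $u'$, add $2w_e$ to every edge of every witness of $u'$. Give
load $w_e$ to each outer edge or term touching a piece that is removed or has a
condition.

For a piece $K$, let
\[
 \phi(K)=\sum_{\substack{e\text{ inner, leaving}\\ K\text{ at }u}}w_e\,s(u)
 +\sum_{e\text{ outer, at }K}w_e\lambda_e ,
\]
where terms are included. Each condition on $K$, and the removal of $K$,
contributes $O(\phi(K))$ to $\sum_e\ell_e\lambda_e$. If an inner edge $e$ leads
from $u$ to a variable or to a vertex of scale $0$, then $s(u)\le\lambda_e$. For
any other inner edge $e=uv$ of finite scale we have
$s(u)\le\min(s(u),s(v))+\lambda_e$, so Lemma~\ref{pieces} gives
\[
 s(u)\Pr[e\text{ leaves }K_u]\le(\beta/\eta+1)\lambda_e .
\]
Hence the expected sum of $\phi(K)$ over the pieces inside any fixed set is at
most a constant times its mass. By Lemma~\ref{leg}, each leg contributes
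$O(\mu)$ in expectation. There are $O(m)$ legs and
$\mu\le2\sum_ew_e\lambda_e/m^2$, so \eqref{goal} holds in expectation. We
resample the pieces until it holds with twice the constant.

It remains to choose the lengths, as in~\cite{Racke}. Given a positive
probability vector $y$ on $E_U$, put $\Lambda=\sum_ew_e$ and
$\lambda_e=\lceil\Lambda y_e/w_e\rceil$. Then $\sum_ew_e\lambda_e\le2\Lambda$,
and \eqref{goal} gives $\sum_ey_e\ell_e/w_e=O(1/m)$. The loads are polynomially
bounded. By (F4) we obtain polynomially many splits whose average load is
$O(w_e/m)$ on every edge. A uniformly random one satisfies (iii). This proves
Proposition~\ref{split}.

\section{Decoding a Clustering}

\begin{figure}[t]
\fbox{\begin{minipage}{0.96\textwidth}
\begin{enumerate}
\item Compute a reference clustering. Start with the region $U=V$.
\item For $L=2\lceil\log_2|V|\rceil+2$ rounds, split every region by
Proposition~\ref{split}. Weight its vertices uniformly in odd rounds and its
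bundles uniformly in even rounds, skipping a region that has no bundles to
weight. Each component of the result becomes a region and keeps the bundles it
touches.
\item Minimize the sum of all functions $g$ by dynamic programming.
\item Recover the labels by soundness and output their clustering.
\end{enumerate}
\end{minipage}}
\caption{The approximation scheme.}\label{alg}
\end{figure}

We prove Theorem~\ref{main} using the algorithm in Figure~\ref{alg}, with
$m=\lceil c'L/\varepsilon\rceil$ for a large constant $c'$.

\paragraph{Running time.}
Each odd round halves the number of vertices in a region, so no vertex survives
all $L$ rounds. Before an odd round, a region has at most $8cm$ bundles. Indeed,
that round raises the bound to $9cm$, and the next lowers it to
$9cm/2+2cm\le8cm$. So every region has $O(m)$ bundles and variables, and
Proposition~\ref{split} applies when $c'$ is large.

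For each region and each assignment to its variables, we tabulate the minimum
sum of the functions $g$ created at or below it. An entry is the minimum, over
the $O(m)$ new variables, of $g$ plus the entries of the children. This takes
$(k+2)^{O(m)}\mathrm{poly}(n)=n^{O(1/\varepsilon)}$ time.

\paragraph{Approximation ratio.}
Let $F_j$ be the minimum, after $j$ rounds, of the sum of all functions $g$ and
the costs of all current regions. Then $F_0=\OPT$. By soundness $F_L\ge\OPT$,
and the output costs at most $F_L$.

Fix a minimizer for $F_j$ and apply \eqref{load} in every region. The old
variables keep their values, so the changes are compatible. Each outer edge
belongs to $E_U$ for at most one current region. By (iii), conditionally on the
first $j$ rounds,
\[
 \mathbb E\,F_{j+1}+B\le(1+c/m)(F_j+B).
\]
Since $B=O(\OPT)$, for large $c'$ we get
\[
 \mathbb E\,F_L-\OPT\le\bigl((1+c/m)^L-1\bigr)(\OPT+B)\le\varepsilon\OPT/2 .
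\]
Markov's inequality gives $F_L\le(1+\varepsilon)\OPT$ with probability at least
$1/2$. Rescaling $\varepsilon$ absorbs the rounding in Section~\ref{colorings}.
\qed

\section{Conclusion}

Near-optimal correlation clustering requires neither planarity nor a dual graph.
Excluding any fixed minor suffices. The problem is APX-hard on the class of all
graphs, so this covers every minor-closed class on which a scheme can be
expected. The constants make the algorithm one of theoretical interest, and its
guarantee concerns disagreement rather than the unshifted energy. It remains
open whether the running time can be reduced to $f(\varepsilon)n^{O(1)}$.

\section*{Appendix A: Separators made of root paths}

We prove Lemma~\ref{paths}. The argument adapts the dual-tree construction of
Eppstein~\cite{Epp}, the path separators of Abraham and Gavoille~\cite{AG}, and
the Voronoi separators of Marx and Pilipczuk~\cite{MP}.

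The structure theorem~\cite{RS,DHK} gives a constant $\kappa$ and, in polynomial
time, a tree decomposition of $H$ with the following properties. Adjacent bags
share at most $\kappa$ vertices. The \emph{torso} of a bag is its induced graph
with these shared sets completed to cliques. After deleting at most $\kappa$
\emph{apex} vertices, each torso is the union of a graph $H_0$ embedded in a
surface of Euler genus at most $\kappa$ and at most $\kappa$ disjoint
\emph{vortices}. A vortex meets $H_0$ exactly in vertices $b_1,\dots,b_t$, lying
in this order around its own empty disc. It has a path decomposition
$V_1,\dots,V_t$ with $b_i\in V_i$ and $|V_i|\le\kappa$.

Choose a bag $Y$ such that every component of $H-Y$ has weight at most $1/2$,
and let $A$ be its apex set. Let $Q$ be a component of $H-A$ of weight above
$1/2$, with a spanning forest $F$ having at most $N$ roots. Restrict the torso
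to $Y\cap Q$, keeping any other $b_i$ as isolated placeholders.

\paragraph{A forest on the surface.}
Let each vertex of $Y\cap Q$ point to the next vertex of $Y$ on its root path.
The two are adjacent in the torso. A vertex with no such successor is a root of
$F$ or is adjacent to a component of $H-Y$ containing a root. So there are at
most $\kappa N$ of them.

In the disc of each vortex, add the path $b_1\cdots b_t$ and a new root adjacent
to every $b_i$. Let each $b_i$ point to this root instead. We obtain a spanning
forest $F_0$ of the embedded graph with $O(N)$ roots. Apart from added vertices
and placeholders, each of its root paths is contained in a root path of $F$.
Each contains at most one $b_i$.

\paragraph{A tree decomposition.}
Add edges to obtain a connected multigraph triangulating a surface of Euler
genus at most $\kappa$. Let $\Gamma$ be its dual with the duals of the edges of
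$F_0$ deleted. Then $\Gamma$ is connected, and by Euler's formula its cycle
space has dimension $O(N)$. Repeatedly deleting leaves and suppressing vertices
of degree two leaves $O(N)$ vertices. As $\Gamma$ has bounded genus, we can
compute a tree decomposition of it of width $O(\sqrt N)$~\cite{GHT}.

In each bag, replace every triangle by the $F_0$-root paths of its three
corners. The result is a tree decomposition of the embedded graph. Indeed, every
edge lies in a triangle. The triangles contributing a vertex $v$ are those with
a corner in the subtree of $v$. A closed walk around that subtree visits all of
them and crosses no edge of $F_0$ except, at most once, the parent edge of $v$.
So they are connected in $\Gamma$.

Now add $V_i$ to each bag containing $b_i$, and delete all vertices outside
$Y\cap Q$. Consecutive $b_i$ were adjacent, so we get a tree decomposition of
the torso restricted to $Y\cap Q$. Each bag gains $O(\sqrt N)$ vertices, which
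we cover by their own root paths. Thus every bag is covered by $O(\sqrt N)$ root
paths of $F$.

\paragraph{A balanced bag.}
The neighbors in $Y\cap Q$ of a component of $Q-Y$ form a clique of the torso,
so they lie in one bag. Attach the component and these neighbors to that bag as
a new leaf. This gives a tree decomposition of $Q$. Direct a tree edge toward
one side if the vertices occurring only on that side have weight above $1/2$. No
edge points to a new leaf. So some original bag has no outgoing edge, and
removing it leaves only components of weight at most $1/2$. \qed

\section*{Appendix B: Adding unary costs}

Suppose each cluster must be assigned one of a fixed number of classes, and
vertex $v$ pays $c_v(a)\ge0$ if its cluster has class $a$. Different clusters
may share a class.

\begin{theorem}
Theorem~\ref{main} holds for minimizing disagreement plus unary cost, with
constants that also depend on the number of classes.
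\end{theorem}
\begin{proof}
Ignoring the edges of negative weight leaves a uniform metric labeling problem,
which has a $2$-approximation~\cite{KT}. Its common refinement with the
clustering from (F2) is a reference solution of cost $O(\OPT)$.

Let the nonzero labels be pairs of a color and a class. The label $0$ now stands
for the reference cluster with its reference class. For each original vertex $v$
and class $a$, attach a pendant vertex by an inner edge of weight $c_v(a)$, and
forbid it the nonzero labels of class $a$. Attach one more pendant vertex by an
outer edge whose weight is the reference unary cost of $v$. Whatever the label
of $v$, the cheapest labeling of these pendant vertices costs exactly the unary
cost of $v$. The graph remains $K_r$-minor-free, and the outer edges have total
weight $O(\OPT)$.

The only new feature is a constant number of kinds of unary constraints, all
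satisfied by $0$. On promotion we move them into $g$. On removal we treat them
as in (b), with the same witnesses. This adds $O(1)$ constraints per leg in
Lemma~\ref{leg}, and the rest of the proof is unchanged. \qed
\end{proof}

\end{document}
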